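# A Short Proof of Han's Multicast Theorem for Correlated Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahlswede, Cai, Li and Yeung showed in 2000 that minimum cuts govern multicast from one source. Han, who had treated correlated sources with one sink in 1980, later combined the two results. His theorem concerns jointly stationary ergodic sources with finite alphabets on an acyclic network of independent noisy channels, each allowed an arbitrarily small extra capacity. It states that all sinks can recover all sources exactly when no conditional entropy rate exceeds the corresponding minimum cut. We give a short proof whose only outside ingredient is the Shannon–McMillan theorem. The direct part shows that one ratio at most doubles when a node transmits. The converse part is a count, and for Han's class of codes it does not need his strong converse assumption. When some source has no path to some sink, the theorem requires a proviso, which we determine exactly. We also extend the converse to relays that process raw channel outputs, assuming the strong converse property.

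## I. Introduction

Han [3] characterized the correlated sources that can be carried over a network to one sink, and Barros and Servetto [5] later returned to that problem. Ahlswede, Cai, Li and Yeung [4] settled the case of one source and many sinks. The main theorem of Han's paper [1] covers many sources and many sinks, with ergodic sources, noisy channels and real capacities. Related results for memoryless sources were obtained by Ho *et al.* [6], using linear codes on noiseless links, and by Yassaee and Aref [7] for relay networks.

The only proof we know in the generality of [1] is the one in Han's companion paper [2]. Its direct part follows [4]. It classifies the wrong source words by the components in which they differ from the true word, and attaches to each wrong word the random set of nodes that can tell the two apart. It then bounds the law of this set by a product of conditional collision probabilities, and sums over cuts and classes. Its converse part uses Fano's inequality, data processing across a cut, subadditivity of mutual information, and a capacity formula of Verdú and Han [12].

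We keep the random code but replace its analysis. For a set of nodes containing a sink, we count the wrong words that these nodes together cannot yet exclude, and divide by the number of different messages that can still reach them from outside. The cut condition makes all these ratios exponentially small at the start. When one node transmits, the largest ratio at most doubles. At the end it bounds the error probability. Thus only one node's encoders are examined at a time, and neither random cuts nor classes of error patterns appear. For the converse we freeze the channel noise and count, which removes all four tools listed above.

Several ideas are borrowed. The random code is that of [4], and binning of typical words of an ergodic source is due to Cover [8]. The counting converse is the classical one for fixed-length source coding, applied to a cut as in [4]. The closest precedent we know for our recursion is the proof of the max-flow min-cut theorem by Zeng, Cadambe and Médard [9]. They treat ranks of linear codes for one source, deleting an edge and comparing a destination with and without the inputs to that edge. Preserving a minimum cut while the parties act one at a time is also the method of [10], [11] for assisted entanglement distillation. Our contribution is a form of this induction that works for expected list sizes, and hence for correlated ergodic sources.

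Section II fixes the model. Section III states the theorem and contains its whole proof. Section IV gives two examples. Section V, which Section III does not use, treats a wider class of codes and comments further on earlier work.

## II. Preliminaries and Notations

### A. Communication networks

A network $\mathcal N=(V,E,C)$ is a finite acyclic directed graph with a real capacity $c_{ij}\ge0$ on each edge $(i,j)$. We number the nodes $1,\dots,m$ so that $i<j$ for every edge $(i,j)$. The set $\Phi$ of source nodes and the set $\Psi$ of sink nodes are disjoint. As in [1], no edge ends at a source node. For $S\subset\Phi$ we write $\overline S=\Phi\setminus S$. Logarithms are binary, and empty products equal $1$.

### B. Sources and channels

Node $s\in\Phi$ observes a process $X_s$ with a finite alphabet. The joint process $X_\Phi$ is stationary and ergodic, and hence so is each $X_S=(X_s)_{s\in S}$. We write $X_S^n$ for the first $n$ letters, $x=(x_s)_{s\in\Phi}$ for a value of $X_\Phi^n$, and $p$ for the law of $X_\Phi^n$. With $H$ denoting entropy rate, put
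$$\sigma(S)=H(X_S|X_{\overline S})=H(X_\Phi)-H(X_{\overline S}),$$
so that $\sigma(\emptyset)=0$.

The Shannon–McMillan theorem [13] states that $-\frac1n\log P_{Z^n}(Z^n)\to H(Z)$ in probability for every stationary ergodic process $Z$ with a finite alphabet. Given $\gamma>0$, let $T$ be the set of words $x$ with $p(x)>0$ and
$$2^{-n(\sigma(S)+\gamma)}\le p(x_S|x_{\overline S})\le 2^{-n(\sigma(S)-\gamma)}\qquad\text{for all }S\subset\Phi. \tag{1}$$
Applying the theorem to $X_\Phi$ and to each $X_{\overline S}$ gives $\Pr\{X_\Phi^n\in T\}\to1$.

Each edge carries a channel $w_{ij}$ with finite alphabets, given for every $n$ by a transition probability on words of length $n$. The channels may have memory. Their noises are independent of one another and of the source. Capacity has its operational meaning: it is the supremum of the rates at which the maximal error probability can be made to tend to zero.

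### C. Encoding and decoding

We use the codes of [1]. Given rates $R_{ij}$ and $\delta>0$, put
$$N_{ij}=\lfloor 2^{n(R_{ij}-\delta)}\rfloor .$$
The *data* $z_i$ of node $i$ is its source word if $i\in\Phi$. Otherwise it is the tuple, possibly empty, of indices delivered on its incoming edges. An $(n,(R_{ij}),\delta,\varepsilon)$ code works as follows.

1. For each edge $(i,j)$, node $i$ computes an index $f_{ij}(z_i)\in\{1,\dots,N_{ij}\}$.
2. The index passes through a channel encoder, the channel $w_{ij}$ and a channel decoder. The decoder delivers to $j$ an index in $\{1,\dots,N_{ij}\}$, possibly a wrong one.
3. Each sink $t$ forms an estimate $g_t(z_t)$, whose error probability $\lambda_{n,t}=\Pr\{g_t(z_t)\ne X_\Phi^n\}$ must be at most $\varepsilon$.

**Definition 2.1** (transmissibility [1]). The rates $(R_{ij})$ are *achievable* if, for every $\varepsilon>0$ and every sufficiently small $\delta>0$, such a code exists for all large $n$. The source is *transmissible* over $\mathcal N$ if the rates $R_{ij}=c_{ij}+\tau$ are achievable for every small $\tau>0$.

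In this definition the channel on $(i,j)$ is taken to have the augmented capacity $c_{ij}+\tau$. This is Han's convention; see the text following (3.16) in [2]. Section V treats channels without augmentation.

Extra capacity cannot help a sink that has no path from a source. Let $\Phi_t$ be the set of source nodes having a directed path to $t$, edges of capacity zero included.

**Definition 2.2** (accessibility). The source is *accessible* if, for each sink $t$, there are maps $d_{n,t}$ with $\Pr\{d_{n,t}(X_{\Phi_t}^n)\ne X_\Phi^n\}\to0$.

This holds trivially when every source node has a path to every sink.

### D. Capacity functions

We describe a cut by its sink side $U\subset V$. An edge $(i,j)$ *enters* $U$ if $i\notin U$ and $j\in U$. Let $c(U)$ be the sum of $c_{ij}$ over these edges. For nonempty $S\subset\Phi$, define
$$\rho_t(S)=\min\{c(U): t\in U,\ U\cap S=\emptyset\},\qquad \rho_{\mathcal N}(S)=\min_{t\in\Psi}\rho_t(S).$$

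## III. Main Result

**Theorem 3.1** (Han [1], [2], with accessibility made explicit). *In the setting of Section II, an accessible source $X_\Phi$ is transmissible over $\mathcal N$ if and only if*
$$H(X_S|X_{\overline S})\le\rho_{\mathcal N}(S)\qquad\text{for all nonempty }S\subset\Phi. \tag{2}$$
*A source that is not accessible is not transmissible.*

**Remark 3.1.** Accessibility is not mentioned in [1], [2], but Example 1 shows that it cannot be omitted. Since it is necessary for transmissibility, Theorem 3.1 gives Han's equivalence in every instance in which that equivalence is true.

**Remark 3.2.** Han assumes that the channels have the strong converse property. The proof below does not use this assumption.

*Proof of Theorem 3.1.*

**1. Converse part.** Suppose that the source is transmissible. Fix small $\tau,\gamma>0$, and take codes with $R_{ij}=c_{ij}+\tau$ and $\lambda_{n,t}\le\varepsilon<1$. For each channel, draw in advance the output it will give to each possible input. Call this collection $\omega$. It is independent of the source, and for fixed $\omega$ the whole network is deterministic.

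Let $S\subset\Phi$ be nonempty, and let $U$ contain a sink $t$ and be disjoint from $S$. Fix $\omega$ and $x_{\overline S}$. Going through the nodes of $U$ in increasing order, we see that their data are determined by the indices delivered on the edges entering $U$. The estimate at $t$ therefore takes at most $2^{n(c(U)+|E|\tau)}$ values, so at most that many words $x_S$ are decoded correctly. Using the upper bound in (1) and averaging over $\omega$ and $x_{\overline S}$, we get
$$1-\varepsilon\le\Pr\{X_\Phi^n\notin T\}+2^{n(c(U)+|E|\tau)}\,2^{-n(\sigma(S)-\gamma)}.$$
Letting $n\to\infty$ gives $\sigma(S)\le c(U)+|E|\tau+\gamma$. Letting $\tau,\gamma\to0$ gives (2).

For fixed $\omega$ the estimate at $t$ is also a function of $x_{\Phi_t}$ alone, and for some $\omega$ its error probability is at most $\varepsilon$. Since $\varepsilon$ is arbitrary, the source is accessible.

**2. Direct part.** Suppose that the source is accessible and satisfies (2). Fix $\tau>0$ and $0<\delta<\tau/2$, and put $R_{ij}=c_{ij}+\tau$ and $\gamma=\tau/4$. For large $n$ we have $N_{ij}\ge2^{n(c_{ij}+2\gamma)}$ on every edge. Delete from $T$ the words with $d_{n,t}(x_{\Phi_t})\ne x$ for some $t$. The probability of $T$ still tends to $1$.

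*The code.* Each rate $R_{ij}-\delta$ is below the augmented capacity, so we may choose channel codes whose maximal error probabilities tend to zero. Whatever the $f_{ij}$ are, the sum of these probabilities bounds the probability that some index is delivered wrongly. We may therefore assume that all indices are delivered correctly.

Choose all the values $f_{ij}(z)$ independently and uniformly. Let $z_i(x)$ be the data of node $i$ when the source word is $x$. It depends only on $x$ and the encoders of nodes $1,\dots,i-1$. Each sink outputs a word of $T$ consistent with its data, if there is one.

*The ratio.* Fix a sink $t$ and a word $x\in T$. For $0\le k\le m$ and $U\ni t$, call $x'\in T\setminus\{x\}$ a *$(k,U)$-rival* if

- $x'_s=x_s$ for all $s\in\Phi\cap U$, and
- $f_{ij}(z_i(x'))=f_{ij}(z_i(x))$ for all edges $(i,j)$ with $i\le k$ and $j\in U$.

These are the words that the nodes of $U$ together cannot distinguish from $x$ after nodes $1,\dots,k$ have transmitted. Let $L_k(U)$ be their expected number. Let $N_k(U)$ be the product of $N_{ij}$ over the edges $(i,j)$ that enter $U$ and have $i>k$. Put
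$$\Lambda_k=\max_{U\ni t}\frac{L_k(U)}{N_k(U)} .$$

*The start: $\Lambda_0\le2^{-n\gamma}$.* Let $U\ni t$ and $S=\Phi\setminus U$. Every $(0,U)$-rival agrees with $x$ on $\overline S$. The lower bound in (1), followed by (2), gives
$$L_0(U)\le2^{n(\sigma(S)+\gamma)}\le2^{n(c(U)+\gamma)}.$$
If some edge enters $U$, then $N_0(U)\ge2^{n(c(U)+2\gamma)}$, as required. If none does, then $\Phi_t\subset U$. In that case $L_0(U)=0$, because a word of $T$ is determined by its components in $\Phi_t$.

*The step: $\Lambda_k\le2\Lambda_{k-1}$.* Let $U\ni t$, and let $D$ be the product of $N_{kj}$ over the edges $(k,j)$ that enter $U$. Condition on the encoders of nodes $1,\dots,k-1$. This fixes the map $z_k$ and the set of $(k-1,U)$-rivals, which contains all $(k,U)$-rivals. Let $x'$ be in this set.

- If $z_k(x')=z_k(x)$, then $x'$ is a $(k-1,U\cup\{k\})$-rival.
- If $z_k(x')\ne z_k(x)$, then node $k$ assigns independent uniform indices to the two words. So $x'$ is a $(k,U)$-rival with probability at most $1/D$.

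Taking expectations, we obtain
$$L_k(U)\le L_{k-1}(U\cup\{k\})+\frac{L_{k-1}(U)}{D}. \tag{3}$$
By definition, $N_{k-1}(U)=D\,N_k(U)$. Since no edge leads from a later node to $k$, we also have $N_{k-1}(U\cup\{k\})=N_k(U)$. Dividing (3) by $N_k(U)$ gives
$$\frac{L_k(U)}{N_k(U)}\le\frac{L_{k-1}(U\cup\{k\})}{N_{k-1}(U\cup\{k\})}+\frac{L_{k-1}(U)}{N_{k-1}(U)}\le2\Lambda_{k-1}.$$

*The end.* Sink $t$ decodes $x$ correctly unless there is an $(m,\{t\})$-rival. Since $N_m(\{t\})=1$, such a rival exists with probability at most $L_m(\{t\})\le\Lambda_m\le2^{m-n\gamma}$. Averaging over $x$ and summing over the sinks,
$$\mathbb E\sum_{t\in\Psi}\lambda_{n,t}\le|\Psi|\left(\Pr\{X_\Phi^n\notin T\}+2^{m-n\gamma}\right)\longrightarrow0 .$$
For each $n$, some choice of the encoders does at least as well as this average. Hence the source is transmissible. ∎

## IV. Examples

**Example 1** (accessibility is needed). Suppose that a source node $s$ has no path to a sink $t$. Let $X_s$ be $0101\cdots$ or $1010\cdots$ with equal probability, and let any other sources be constant. The joint process is stationary and ergodic. All its entropy rates vanish, so (2) holds. Yet $t$ learns nothing about the phase of $X_s$, and $\lambda_{n,t}\ge1/2$ for every code.

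In [2] this case is passed over in the last step of (3.28), which requires a nonempty cutset. It cannot occur for i.i.d. sources. Indeed, if $S=\Phi\setminus\Phi_t$ is nonempty, then $\rho_t(S)=0$, and (2) makes each letter of $X_S$ a function of the corresponding letter of $X_{\Phi_t}$.

**Example 2** (a minimum cut crossed twice). Take four nodes $s,a,b,t$, with a uniform i.i.d. binary source at $s$. Let $(s,a)$ be a binary symmetric channel with crossover probability in $(0,1/2)$. Let $(b,t)$ be noiseless of capacity $1$, and let $(s,b)$, $(a,b)$, $(a,t)$ be noiseless of capacity $3$. The unique minimum cut is $U=\{a,t\}$, which the path $s,a,b,t$ enters twice.

Let $s$ send the all-zero word to $a$ and the first source bit $\xi$ to $b$. Let $a$ forward its first received bit $\beta$ to $b$, and let $b$ send $\beta\oplus\xi$ to $t$. The outputs of the two channels entering $U$ determine $\xi$, but their inputs do not.

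Thus the source, the inputs of a minimum cut and its outputs need not form the Markov chain used for (3.8) in [2]. A converse by mutual information has to allow for this, for instance by treating the edges of the cut in order. The count in Section III is unaffected.

## V. Alternative Class of Codes

The converse in Section III uses the fact that, in the model of [1], each channel output is decoded to an index before it is processed further. We now remove this restriction. It is here that the strong converse property is used.

In an *unrestricted code* of length $n$, the data of a node outside $\Phi$ are the raw output words of its incoming channels. Channel input words and estimates are arbitrary functions of the data. A channel of capacity $c$ has the *strong converse property* if, for every $r>c$, the best average probability of correctly decoding one of $\lceil2^{nr}\rceil$ equiprobable messages tends to zero.

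**Theorem 5.1.** *Let the source and network be as in Section II, with channels of capacities $c_{ij}$ and no augmentation.*

1. *If $\sigma(S)<\rho_{\mathcal N}(S)$ for all nonempty $S\subset\Phi$, then there are codes with $\lambda_{n,t}\to0$ for every sink $t$.*
2. *If all channels have the strong converse property and $\sigma(S)>\rho_t(S)$ for some nonempty $S\subset\Phi$ and some sink $t$, then $\lambda_{n,t}\to1$ for every sequence of unrestricted codes.*

For the second part we need a known fact about a single channel [12]. We include its proof, which is Shannon's threshold decoding argument [14].

**Lemma 5.1.** *Let $w$ be a channel of capacity $c$ with the strong converse property. For each $n$, let $A$ be any random input word, $B$ the resulting output, and $q$ the law of $B$. Then, for every $\gamma>0$,*
$$\pi_n:=\Pr\{w(B|A)>2^{n(c+2\gamma)}q(B)\}\longrightarrow0 .$$

*Proof.* Put $K=2^{n(c+2\gamma)}$, and draw $N=\lceil2^{n(c+\gamma)}\rceil$ codewords independently from the law of $A$. Say that a codeword $a$ *passes* at output $b$ if $w(b|a)>Kq(b)$. Decode to a message if it is the only one whose codeword passes.

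The transmitted codeword passes with probability $\pi_n$. Any other codeword is independent of the output, so it passes with probability at most $1/K$. Some codebook therefore succeeds with probability at least $\pi_n-N/K$. Both this success probability and $N/K$ tend to zero. ∎

*Proof of Theorem 5.1.*

1) Choose $\theta\in(0,1)$ and $\gamma>0$ such that $\theta\rho_{\mathcal N}(S)\ge\sigma(S)+2\gamma$ for all nonempty $S$. Repeat the direct part of Section III with $N_{ij}=\lceil2^{n\theta c_{ij}}\rceil$, deleting no words from $T$. These indices can be sent reliably over the given channels. If $\Phi\subset U$, there are no $(0,U)$-rivals. Otherwise $L_0(U)/N_0(U)\le2^{-n\gamma}$ by the choice of $\theta$. So $\Lambda_0\le2^{-n\gamma}$, and the rest is unchanged.

2) Choose $U\ni t$ disjoint from $S$, and $\gamma>0$, such that $c(U)+(2|E|+1)\gamma<\sigma(S)$. The joint law of the source word and all channel outputs is
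$$P\bigl(x,(b_e)_{e\in E}\bigr)=p(x)\prod_{e\in E}w_e(b_e|a_e),$$
where each input $a_e$ is a function of $x$ and earlier outputs. Let $q_e$ be the law of $b_e$ under $P$. Define $Q$ by replacing $w_e(b_e|a_e)$ with $q_e(b_e)$ on every edge entering $U$.

Under $Q$ these channels ignore their inputs, so the estimate at $t$ is conditionally independent of $X_S^n$ given $X_{\overline S}^n$. By (1),
$$Q\{X_\Phi^n\in T\text{ and }t\text{ decodes correctly}\}\le2^{-n(\sigma(S)-\gamma)}.$$
Lemma 5.1, applied to each edge entering $U$, shows that $P\le2^{n(c(U)+2|E|\gamma)}Q$ pointwise outside a set of $P$-probability $o(1)$. Therefore
$$1-\lambda_{n,t}\le o(1)+2^{n(c(U)+(2|E|+1)\gamma-\sigma(S))}\longrightarrow0 .\qquad∎$$

**Remark 5.1.** Theorem 3.1 remains true if Definition 2.1 admits unrestricted codes, provided that the augmented channels have the strong converse property. Sufficiency is already proved. Condition (2) is necessary by part 2 of Theorem 5.1, applied with capacities $c_{ij}+\tau$ for small $\tau$. Accessibility is necessary by the same argument as before.

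**Remark 5.2.** Comparison with a channel that ignores its input is a standard converse method; see Polyanskiy, Poor and Verdú [15]. Fong and Tan [16] proved a strong converse for multicasting independent messages over networks of independent discrete memoryless channels.

**Remark 5.3.** Iterating (3) produces a sum over cuts of the kind found in [2], [4], so we claim no better error exponent. The gain is that the bound follows from a statement about one node, with no need to control collisions at several nodes jointly.

## References

[1] T. S. Han, "Polymatroids with network coding," arXiv:1004.1564, 2010.

[2] T. S. Han, "Multicasting correlated multiple sources to multiple sinks over a noisy network," arXiv:0901.0608. Journal version: *IEEE Trans. Inf. Theory*, vol. 57, no. 1, 2011. Equation numbers refer to the arXiv version.

[3] T. S. Han, "Slepian–Wolf–Cover theorem for networks of channels," *Information and Control*, vol. 47, no. 1, pp. 67–83, 1980.

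[4] R. Ahlswede, N. Cai, S.-Y. R. Li and R. W. Yeung, "Network information flow," *IEEE Trans. Inf. Theory*, vol. 46, no. 4, pp. 1204–1216, 2000.

[5] J. Barros and S. D. Servetto, "Network information flow with correlated sources," *IEEE Trans. Inf. Theory*, vol. 52, no. 1, pp. 155–170, 2006.

[6] T. Ho, M. Médard, R. Koetter, D. R. Karger, M. Effros, J. Shi and B. Leong, "A random linear network coding approach to multicast," *IEEE Trans. Inf. Theory*, vol. 52, no. 10, pp. 4413–4430, 2006.

[7] M. H. Yassaee and M. R. Aref, "Slepian–Wolf coding over cooperative relay networks," arXiv:0910.3509.

[8] T. M. Cover, "A proof of the data compression theorem of Slepian and Wolf for ergodic sources," *IEEE Trans. Inf. Theory*, vol. 21, pp. 226–228, 1975.

[9] W. Zeng, V. R. Cadambe and M. Médard, "Alignment based network coding for two-unicast-Z networks," arXiv:1502.00656, Sections 2.1 and 5.

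[10] J. A. Smolin, F. Verstraete and A. Winter, "Entanglement of assistance and multipartite state distillation," arXiv:quant-ph/0505038.

[11] M. Horodecki, J. Oppenheim and A. Winter, "Quantum state merging and negative information," arXiv:quant-ph/0512247.

[12] S. Verdú and T. S. Han, "A general formula for channel capacity," *IEEE Trans. Inf. Theory*, vol. 40, no. 4, pp. 1147–1157, 1994.

[13] B. McMillan, "The basic theorems of information theory," *Ann. Math. Statist.*, vol. 24, pp. 196–219, 1953.

[14] C. E. Shannon, "Certain results in coding theory for noisy channels," *Information and Control*, vol. 1, pp. 6–25, 1957.

[15] Y. Polyanskiy, H. V. Poor and S. Verdú, "Channel coding rate in the finite blocklength regime," *IEEE Trans. Inf. Theory*, vol. 56, no. 5, pp. 2307–2359, 2010.

[16] S. L. Fong and V. Y. F. Tan, "Strong converse theorems for classes of multimessage multicast networks: A Rényi divergence approach," arXiv:1407.2417.
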